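# Higher-order least squares: a short proof of asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The higher-order least squares (HOLS) check of Schultheiss, Bühlmann and Yuan rests on one limit theorem: in a linear causal model, the difference between the HOLS and OLS estimators is asymptotically Gaussian. We give a short proof under the same sixth-moment condition. It expands a cube and applies Slutsky's theorem, with no remainder term to bound. For the high-dimensional version, a three-line inequality replaces the analysis of the second nodewise Lasso and relaxes the sparsity requirements. We also treat the local version under hidden confounding, where one independence assumption has to be read jointly.

## 1 Introduction

A linear model can be checked by estimating its coefficients in two ways and comparing the results (Hausman, 1978; White, 1981). Schultheiss, Bühlmann and Yuan (2024), henceforth SBY, do this for each covariate separately. They compare ordinary least squares (OLS) with an estimator built from the cube of a nodewise residual. Their main theorem gives the null distribution of the difference. It is stated for fixed dimension as their Theorem 1 and for the debiased Lasso as their Theorem 2.

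The difficulty is that the residual being cubed is itself estimated. SBY replace estimated vectors by their population versions one at a time, and bound the error in each inner product. Similar estimates are used by Schultheiss and Bühlmann (2023) for ancestor regression. We know of no other proof of the HOLS theorems. The related diagnostics of Chen et al. (2026) and Nath and Yuan (2026) use different statistics. The latter analyse their estimators as smooth functions of sample moments, assuming eighth moments.

Our tools are classical. Estimated coefficients in front of valid moment conditions need only be consistent, as is familiar from the generalized method of moments (Newey and McFadden, 1994). A Lasso residual is a projection onto a polytope (Tibshirani and Taylor, 2012), and our Lemma 2 is a version for residuals of the "slow rate" oracle inequality (see, e.g., Koltchinskii et al., 2011). Like SBY, we control the bias through the optimality conditions of the Lasso, following Zhang and Zhang (2014) and van de Geer et al. (2014).

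### 1.1 Our contribution

For fixed dimension, the weights in the test statistic are cubic polynomials in the covariates, and their finitely many coefficients converge. This proves both parts of Theorem 1 of SBY at once. No convergence rates, maximal inequalities or bounds on projection matrices are needed.

In high dimensions, we show that the weight vector is consistent in the empirical $L_2$ norm. This gives Theorem 2 of SBY for a wider range of penalties and without two of its six assumptions.

Two complements concern confounding. We derive the local limit theorem and show by an example that its variance formula needs joint independence. We then verify joint independence in linear structural equation models.

### 1.2 Outline

Section 2 states the main theorem in both settings. Sections 3 and 4 contain the complements, and Section 5 concludes. The proofs for fixed dimension are in Appendix A, and the high-dimensional proof is in Appendix B.

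### 1.3 Notation

Capital letters are random variables, and the matching lower case letters collect $n$ i.i.d. copies. Thus $\mathbf X\in\mathbb R^p$ gives $\mathbf x\in\mathbb R^{n\times p}$, with $j$th column $\mathbf x_j$ and remaining columns $\mathbf x_{-j}$. Powers of vectors act entrywise, and $\|\cdot\|_\infty$ is the largest absolute entry. For $\mathbf a,\mathbf b\in\mathbb R^n$, put
$$\langle\mathbf a,\mathbf b\rangle=\frac1n\mathbf a^\top\mathbf b,\qquad |\mathbf a|_q=\Big(\frac1n\sum_{i=1}^n|a_i|^q\Big)^{1/q}.$$
We write $\boldsymbol\Sigma=\mathbb E[\mathbf X\mathbf X^\top]$, $\mathbf e_j$ for the $j$th unit vector, and $\perp$ for independence. Assumptions keep their labels from SBY, and we quote the numbering of their arXiv version of November 2022.

## 2 The HOLS check under the global null

The global null hypothesis is the model
$$Y=\mathbf X^\top\boldsymbol\beta+\mathcal E,\qquad \mathbf X\perp\mathcal E,\qquad \mathbb E[\mathcal E]=0,\qquad \mathbb E[\mathcal E^2]=\sigma^2<\infty.\tag{1}$$

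### 2.1 One covariate as a guiding example

Let $p=1$, and let $\hat m_k$ be the $k$th sample moment of $X$. The estimators are $\hat\beta^{OLS}=\langle\mathbf x,\mathbf y\rangle/\hat m_2$ and $\hat\beta^{HOLS}=\langle\mathbf x^3,\mathbf y\rangle/\hat m_4$. Under (1),
$$\sqrt n\big(\hat\beta^{HOLS}-\hat\beta^{OLS}\big)=\Big(\frac1{\hat m_4},\,-\frac1{\hat m_2}\Big)\ \frac1{\sqrt n}\sum_{i=1}^n\begin{pmatrix}x_i^3\\ x_i\end{pmatrix}\epsilon_i .$$
The first factor obeys the law of large numbers and the second the central limit theorem. The point of our proof is that such an exact factorization exists for every $p$.

### 2.2 Multivariate regression

Let $p$ be fixed and assume:

**(A1)** $\boldsymbol\Sigma$ is positive definite.

**(A2)** $\mathbb E[X_j^6]<\infty$ for all $j$.

Regress first $X_j$, and then the cube of its residual, on the other covariates:
$$\begin{aligned}
Z_j&=X_j-\mathbf X_{-j}^\top\boldsymbol\gamma_j, &\boldsymbol\gamma_j&=\boldsymbol\Sigma_{-j,-j}^{-1}\,\mathbb E[\mathbf X_{-j}X_j],\\
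R_j&=Z_j^3-\mathbf X_{-j}^\top\tilde{\boldsymbol\gamma}_j, &\tilde{\boldsymbol\gamma}_j&=\boldsymbol\Sigma_{-j,-j}^{-1}\,\mathbb E[\mathbf X_{-j}Z_j^3],\\
V_j&=\frac{R_j}{\mathbb E[Z_j^4]}-\frac{Z_j}{\mathbb E[Z_j^2]}.
\end{aligned}\tag{2}$$
SBY write $\tilde Z_j^3$ for $R_j$. Both residuals are orthogonal to $\mathbf X_{-j}$, so
$$\mathbb E[X_jZ_j]=\mathbb E[Z_j^2],\qquad \mathbb E[X_jR_j]=\mathbb E[Z_jR_j]=\mathbb E[Z_j^4],\qquad \mathbb E[\mathbf XV_j]=\mathbf 0.\tag{3}$$
In particular, $\mathbb E[Z_j^4]V_j$ is the residual of $Z_j^3$ on all of $\mathbf X$.

Applying (2) to the empirical distribution defines the vectors $\hat{\mathbf z}_j$, $\hat{\mathbf r}_j$ and $\hat{\mathbf v}_j$, and the matrix $\hat{\mathbf v}=(\hat{\mathbf v}_1,\dots,\hat{\mathbf v}_p)$. With $\hat{\mathbf w}_j$ the least squares residual of $\mathbf y$ on $\mathbf x_{-j}$, the estimators are
$$\hat\beta_j^{OLS}=\frac{\langle\hat{\mathbf z}_j,\hat{\mathbf w}_j\rangle}{|\hat{\mathbf z}_j|_2^2},\qquad \hat\beta_j^{HOLS}=\frac{\langle\hat{\mathbf z}_j^3,\hat{\mathbf w}_j\rangle}{|\hat{\mathbf z}_j|_4^4}.$$
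Since orthogonal projections are symmetric, the numerators equal $\langle\hat{\mathbf z}_j,\mathbf y\rangle$ and $\langle\hat{\mathbf r}_j,\mathbf y\rangle$. The empirical version of (3) gives $\mathbf x^\top\hat{\mathbf v}=\mathbf 0$. Therefore
$$\hat{\boldsymbol\beta}^{HOLS}-\hat{\boldsymbol\beta}^{OLS}=\tfrac1n\,\hat{\mathbf v}^\top(\mathbf y-\mathbf x\mathbf b)\qquad\text{for every }\mathbf b\in\mathbb R^p.\tag{4}$$

**Theorem 1** (SBY, Theorem 1). Under model (1), (A1) and (A2), as $n\to\infty$,
$$\sqrt n\big(\hat{\boldsymbol\beta}^{HOLS}-\hat{\boldsymbol\beta}^{OLS}\big)\xrightarrow{\mathbb D}\mathcal N\big(\mathbf 0,\sigma^2\mathbb E[\mathbf V\mathbf V^\top]\big),\qquad \tfrac1n\hat{\mathbf v}^\top\hat{\mathbf v}\xrightarrow{a.s.}\mathbb E[\mathbf V\mathbf V^\top].$$

The proof is in Section A.1. It needs only consistency of the fourth sample moments of $\mathbf X$, not their asymptotic normality. This is why six moments suffice.

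### 2.3 High-dimensional data

Now the distribution may depend on $n$, with $p\to\infty$ and $\log p=o(n)$. The Lasso of $\mathbf u$ on $\mathbf A$ with penalty $\mu$ minimizes $|\mathbf u-\mathbf A\boldsymbol\theta|_2^2+2\mu\|\boldsymbol\theta\|_1$. The procedure of SBY uses three such fits:

- $\hat{\boldsymbol\beta}$ is the coefficient vector of $\mathbf y$ on $\mathbf x$, with penalty $\lambda$.
- $\hat{\mathbf z}_j=\mathbf x_j-\mathbf x_{-j}\hat{\boldsymbol\gamma}_j$ is the residual of $\mathbf x_j$ on $\mathbf x_{-j}$, with penalty $\lambda_j$.
- $\hat{\mathbf r}_j$ is the residual of $\hat{\mathbf z}_j^3$ on $\mathbf x_{-j}$, with penalty $\tilde\lambda_j$.

With $\hat{\mathbf w}_j=\mathbf y-\mathbf x_{-j}\hat{\boldsymbol\beta}_{-j}$, they set
$$\hat\beta_j^{OLS}=\frac{\langle\hat{\mathbf z}_j,\hat{\mathbf w}_j\rangle}{\langle\hat{\mathbf z}_j,\mathbf x_j\rangle},\qquad
\hat\beta_j^{HOLS}=\frac{\langle\hat{\mathbf r}_j,\hat{\mathbf w}_j\rangle}{\langle\hat{\mathbf r}_j,\mathbf x_j\rangle},\qquad
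\hat{\mathbf v}_j=\frac{\hat{\mathbf r}_j}{\langle\hat{\mathbf r}_j,\mathbf x_j\rangle}-\frac{\hat{\mathbf z}_j}{\langle\hat{\mathbf z}_j,\mathbf x_j\rangle}.$$
Let $s$, $s_j$ and $\tilde s_j$ count the nonzero entries of $\boldsymbol\beta$, $\boldsymbol\gamma_j$ and $\tilde{\boldsymbol\gamma}_j$. We assume:

**(C1)** $\mathbf X$ is sub-Gaussian: $\|\mathbf a^\top\mathbf X\|_{\psi_2}\le K(\mathbf a^\top\boldsymbol\Sigma\mathbf a)^{1/2}$ for all $\mathbf a$ and a fixed $K$. The smallest eigenvalue $\Lambda_{\min}^2$ of $\boldsymbol\Sigma$ is bounded away from zero, and $\max_k\Sigma_{kk}=O(1)$.

**(C4)** $s_j=o(n^{3/5}/\log p)$.

**(C5)** $\sqrt n\,s\lambda\tilde\lambda_j=o(1)$.

**(C6)** $\tilde s_j\tilde\lambda_j^2=o(1)$.

Given the eigenvalue bound, the definition of sub-Gaussian rows in van de Geer et al. (2014) implies the one in (C1).

**Theorem 2** (cf. SBY, Theorem 2). Assume model (1) with $\|\mathcal E\|_{\psi_2}=O(1)$, together with (C1) and (C4)–(C6). Let $\sigma^2\mathbb E[V_j^2]$ be bounded away from zero. Take $\lambda\asymp\lambda_j\asymp\sqrt{\log(p)/n}$ with sufficiently large constants, and any $\tilde\lambda_j$ with
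$$\sqrt n\,\tilde\lambda_j/\log p\to\infty.\tag{5}$$
Then, for every consistent estimator $\hat\sigma$,
$$\frac{\sqrt n\big(\hat\beta_j^{HOLS}-\hat\beta_j^{OLS}\big)}{\hat\sigma\,|\hat{\mathbf v}_j|_2}\xrightarrow{\mathbb D}\mathcal N(0,1).$$

We have made explicit what is implicit in the statement of SBY. The asymptotic regime and the large constants are those of van de Geer et al. (2014), whose rates they use. Nondegeneracy of the variance is invoked after their Lemma 9, and it cannot be omitted. If the covariates are independent random signs, then $\hat{\mathbf v}_j=\mathbf 0$ with probability tending to one, and the statistic is undefined.

SBY take $\tilde\lambda_j$ of the order of a maximum of four terms, one of which is $\log(p)^{5/2}/\sqrt n$. Their choice satisfies (5), so Theorem 2 contains their result. Their further sparsity assumptions (C2) and (C3) are not needed. For example, with $\tilde\lambda_j=\log(p)^{3/2}/\sqrt n$ it suffices that
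$$s=o\big(n^{1/2}/\log(p)^2\big),\qquad s_j=o\big(n^{3/5}/\log p\big),\qquad \tilde s_j=o\big(n/\log(p)^3\big).$$
For $s\asymp s_j$, their conditions require $s=o(n^{1/3}/\log p)$.

## 3 Confounding and local null hypotheses

We return to fixed $p$ and drop model (1). Write
$$Y=\mathbf X^\top\boldsymbol\beta^{OLS}+\tilde{\mathcal E},\qquad \mathbb E[\mathbf X\tilde{\mathcal E}]=\mathbf 0,\qquad \mathbb E[\tilde{\mathcal E}]=0,\qquad \mathbb E[\tilde{\mathcal E}^2]=\tilde\sigma^2<\infty.\tag{6}$$
The population HOLS parameter is $\beta_j^{HOLS}=\beta_j^{OLS}+\mathbb E[Z_j^3\tilde{\mathcal E}]/\mathbb E[Z_j^4]$. The local null hypothesis $H_{0,j}$ says that the two parameters agree, that is, $\mathbb E[Z_j^3\tilde{\mathcal E}]=0$.

### 3.1 The limiting distribution

Let $\hat\sigma^2=\|\mathbf y-\mathbf x\hat{\boldsymbol\beta}^{OLS}\|_2^2/(n-p)$. We use the following assumptions of SBY.

**(A3)** $\mathbb E[(X_k\tilde{\mathcal E})^2]<\infty$ for all $k$.

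**(A4)** $\mathbb E[(R_j\tilde{\mathcal E})^2]<\infty$.

**(B1)** $\mathbb E[Z_j^2X_k\tilde{\mathcal E}]=0$ for all $k\ne j$.

**Theorem 3.** Assume model (6), (A1) and (A2).

(a) Almost surely, $\hat{\boldsymbol\beta}^{OLS}$, $\hat{\boldsymbol\beta}^{HOLS}$, $\hat\sigma^2$ and $\hat{\mathbf v}^\top\hat{\mathbf v}/n$ converge to $\boldsymbol\beta^{OLS}$, $\boldsymbol\beta^{HOLS}$, $\tilde\sigma^2$ and $\mathbb E[\mathbf V\mathbf V^\top]$.

(b) Assume also (A3), and let $H_{0,j}$, (A4) and (B1) hold for all $j$ in a set $J$. Then
$$\sqrt n\big(\hat{\boldsymbol\beta}_J^{HOLS}-\hat{\boldsymbol\beta}_J^{OLS}\big)\xrightarrow{\mathbb D}\mathcal N\big(\mathbf 0,\mathbb E[\tilde{\mathcal E}^2\mathbf V_J\mathbf V_J^\top]\big).$$

Part (a) gives Theorem 3 of SBY. For a single index, part (b) is the first statement of their Lemma 2. If
$$(Z_j,R_j)_{j\in J}\perp\tilde{\mathcal E},\tag{7}$$
then (A4) is automatic and the covariance equals $\tilde\sigma^2\mathbb E[\mathbf V_J\mathbf V_J^\top]$. This is the conclusion of their Theorem 5. Studentizing a coordinate with positive variance gives that of their Theorem 4.

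### 3.2 Why the independence must be joint

In place of (7), SBY list two separate conditions, (B2) $Z_j\perp\tilde{\mathcal E}$ and (B3) $R_j\perp\tilde{\mathcal E}$. Taken literally, these are not enough.

Let $X_1\sim\mathcal N(0,1)$ and $\eta\sim\mathcal N(0,6)$ be independent, and put $X_2=(X_1^3-3X_1+\eta)/2$. Then $\mathbb E[X_1X_2]=0$ and $\mathbb E[X_1^3X_2]=\mathbb E[X_2^2]=3$. Hence
$$Z_1=X_1,\qquad R_1=X_1^3-X_2,\qquad V_1=R_1/3-Z_1,\qquad \mathbb E[V_1^2]=1/3.$$
The pair $(Z_1,R_1)$ has a continuous positive density $g$. For small $\kappa>0$, we can therefore define $D\in\{0,1\}$ by
$$\mathbb P(D=1\mid Z_1=z,R_1=r)=\frac12-\kappa\,\frac{zr}{g(z,r)}\,\mathbb 1\{|z|\le1,\ |r|\le1\}.$$
The function $zr$ integrates to zero over $[-1,1]$ in either variable, so $D\perp Z_1$ and $D\perp R_1$.

Set $Y=\tilde{\mathcal E}=\xi D$ with an independent standard Gaussian $\xi$. Then (A1)–(A4), $H_{0,1}$ and (B1)–(B3) hold for $j=1$, and $\tilde\sigma^2\mathbb E[V_1^2]=1/6$. However,
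$$\mathbb E[\tilde{\mathcal E}^2V_1^2]=\frac16-\kappa\int_{[-1,1]^2}zr\Big(\frac r3-z\Big)^2dz\,dr=\frac16+\frac{8\kappa}{27}.$$
By Theorem 3, the $z$-statistic has limiting variance $1+16\kappa/9>1$. Theorems 4 and 5 of SBY thus fail under the separate reading and hold under (7). Theorems 1 and 2 are unaffected.

## 4 Linear structural equation models

Condition (7) holds in the main application of SBY. Consider a model on a directed acyclic graph,
$$X_l=\Psi_l+\sum_{k\in\mathrm{PA}(l)}\theta_{l,k}X_k,\qquad Y=\mathbf X^\top\boldsymbol\beta^*+\mathcal E,\tag{8}$$
where the $\Psi_l$ and $\mathcal E$ are independent, centered and square integrable. Only $\mathbf X_M$ is observed, and the remaining variables $\mathbf X_N$ are hidden. Repeatedly substituting the equations of the hidden variables gives
$$Y=\mathbf X_M^\top\boldsymbol\beta+\boldsymbol\Psi_N^\top\boldsymbol\alpha+\mathcal E,\tag{9}$$
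which defines the causal parameter $\boldsymbol\beta$. The quantities in (2) and (6) now refer to the covariates $\mathbf X_M$.

**Theorem 4.** Assume model (8), with (A1) and (A2) for $\mathbf X_M$. Let $J$ consist of the $j\in M$ that are not a parent, child or co-parent of any hidden variable. Then (7) holds. Moreover, every $j\in J$ satisfies (B1) and $\beta_j^{HOLS}=\beta_j^{OLS}=\beta_j$.

This is Theorem 9 of SBY with the independence stated jointly. Their local tests are therefore valid in these models.

## 5 Discussion

Both proofs of the main theorem treat the weight vector $\hat{\mathbf v}_j$ as a single object. Under the global null it is a function of the design alone, so it only has to be consistent. In high dimensions, the only remainder that needs a rate is the bias from the Lasso fit of $\mathbf y$, which (C5) controls. Under confounding, the errors may depend on the design, and estimating $\boldsymbol\gamma_j$ contributes a first-order term. Assumption (B1) says that the coefficient of this term vanishes.

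## A Proofs

### A.1 Proof of Theorem 1

**Lemma 1.** Under (A1) and (A2), we can write
$$V_j=a_j(X_j-\mathbf X_{-j}^\top\boldsymbol\gamma_j)^3+\mathbf X^\top\mathbf c_j,\qquad \hat{\mathbf v}_j=\hat a_j(\mathbf x_j-\mathbf x_{-j}\hat{\boldsymbol\gamma}_j)^3+\mathbf x\hat{\mathbf c}_j,$$
where almost surely $(\hat a_j,\hat{\boldsymbol\gamma}_j,\hat{\mathbf c}_j)$ is defined for large $n$ and converges to $(a_j,\boldsymbol\gamma_j,\mathbf c_j)$.

*Proof.* By (2), $V_j$ has this form, with coefficients that are rational functions of the second and fourth moments of $\mathbf X$. The only divisions are by $\det\boldsymbol\Sigma_{-j,-j}$, $\mathbb E[Z_j^2]$ and $\mathbb E[Z_j^4]$, which are positive by (A1). The coefficients of $\hat{\mathbf v}_j$ are the same functions of the sample moments, so they converge by the strong law of large numbers. ∎

Let $\mathbf F$ be the vector of all monomials of degree one or three in $\mathbf X$, and let $\mathbf f$ have its $n$ copies as rows. Expanding the cubes in Lemma 1 gives coefficient matrices with
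$$\mathbf V=\mathbf C\mathbf F,\qquad \hat{\mathbf v}=\mathbf f\hat{\mathbf C}^\top,\qquad \hat{\mathbf C}\xrightarrow{a.s.}\mathbf C.$$
By (4) with $\mathbf b=\boldsymbol\beta$,
$$\sqrt n\big(\hat{\boldsymbol\beta}^{HOLS}-\hat{\boldsymbol\beta}^{OLS}\big)=\hat{\mathbf C}\,\frac{\mathbf f^\top\boldsymbol\epsilon}{\sqrt n},\qquad \frac{\hat{\mathbf v}^\top\hat{\mathbf v}}n=\hat{\mathbf C}\,\frac{\mathbf f^\top\mathbf f}n\,\hat{\mathbf C}^\top.$$
The matrix $\boldsymbol\Gamma=\mathbb E[\mathbf F\mathbf F^\top]$ is finite by (A2). Under (1), $\mathbf F\mathcal E$ is centered with covariance $\sigma^2\boldsymbol\Gamma$. Hence $\mathbf f^\top\boldsymbol\epsilon/\sqrt n\xrightarrow{\mathbb D}\mathcal N(\mathbf 0,\sigma^2\boldsymbol\Gamma)$ and $\mathbf f^\top\mathbf f/n\xrightarrow{a.s.}\boldsymbol\Gamma$. Since $\mathbf C\boldsymbol\Gamma\mathbf C^\top=\mathbb E[\mathbf V\mathbf V^\top]$, the first claim follows from Slutsky's theorem and the second by continuity. ∎

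### A.2 Proof of Theorem 3

(a) Each estimator is a continuous function of the sample means of $\mathbf F\mathbf F^\top$, $\mathbf FY$ and $Y^2$, up to the factor $n/(n-p)$ in $\hat\sigma^2$. These variables are integrable, so the strong law applies.

(b) Let $j\in J$ and $\boldsymbol\delta=\boldsymbol\gamma_j-\hat{\boldsymbol\gamma}_j=-(\mathbf x_{-j}^\top\mathbf x_{-j})^{-1}\mathbf x_{-j}^\top\mathbf z_j$. The vector $\mathbf X_{-j}Z_j$ is centered and square integrable, so $\boldsymbol\delta=O_p(n^{-1/2})$. Expand $\hat{\mathbf z}_j^3=(\mathbf z_j+\mathbf x_{-j}\boldsymbol\delta)^3$. As $\mathbf F\tilde{\mathcal E}$ is integrable, the law of large numbers and (B1) give
$$\langle\hat{\mathbf z}_j^3-\mathbf z_j^3,\tilde{\boldsymbol\epsilon}\rangle=3\sum_{k\ne j}\delta_k\,\frac1n\sum_{i=1}^nz_{ij}^2x_{ik}\tilde\epsilon_i+O_p(n^{-1})=o_p(n^{-1/2}).$$
By Lemma 1,
$$\langle\hat{\mathbf v}_j-\mathbf v_j,\tilde{\boldsymbol\epsilon}\rangle=(\hat a_j-a_j)\langle\mathbf z_j^3,\tilde{\boldsymbol\epsilon}\rangle+(\hat{\mathbf c}_j-\mathbf c_j)^\top\frac{\mathbf x^\top\tilde{\boldsymbol\epsilon}}n+o_p(n^{-1/2}).$$
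The variables $Z_j^3\tilde{\mathcal E}$ and $\mathbf X\tilde{\mathcal E}$ are centered by $H_{0,j}$ and (6), and square integrable by (A3) and (A4). Both averages are thus $O_p(n^{-1/2})$, and the right-hand side is $o_p(n^{-1/2})$. Now use (4) with $\mathbf b=\boldsymbol\beta^{OLS}$ and the central limit theorem for $\mathbf V_J\tilde{\mathcal E}$. ∎

### A.3 Proof of Theorem 4

We work in the coordinates $\boldsymbol\Psi$, as Schultheiss and Bühlmann (2023) do for ancestor regression. Let $G$ be the set of observed nodes all of whose parents are observed. For $l\in G$, $\Psi_l$ is a nonzero linear form in $\mathbf X_M$. It therefore has positive variance and is orthogonal to $\tilde{\mathcal E}$. But $\tilde{\mathcal E}$ is a linear combination of $\boldsymbol\Psi$ and $\mathcal E$, so its coefficients on $\boldsymbol\Psi_G$ vanish. Thus $\tilde{\mathcal E}$ is a function of $(\boldsymbol\Psi_{G^c},\mathcal E)$.

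Let $j\in J$. Then $j$ and its children $\mathrm{CH}(j)$ lie in $G$, so
$$Q_j=\frac{\Psi_j}{\mathbb E[\Psi_j^2]}-\sum_{l\in\mathrm{CH}(j)}\theta_{l,j}\frac{\Psi_l}{\mathbb E[\Psi_l^2]}$$
is linear in $\boldsymbol\Psi_G$, and hence in $\mathbf X_M$. With $\boldsymbol\Theta=(\theta_{l,k})$, we have $\mathbb E[\boldsymbol\Psi Q_j]=(\mathbf I-\boldsymbol\Theta)\mathbf e_j$ and $\mathbf X=(\mathbf I-\boldsymbol\Theta)^{-1}\boldsymbol\Psi$. This gives $\mathbb E[\mathbf XQ_j]=\mathbf e_j$. By (A1), the only linear form in $\mathbf X_M$ with these inner products is $Z_j/\mathbb E[Z_j^2]$. So $Z_j$ is linear in $\boldsymbol\Psi_G$, and $H_{0,j}$ holds by independence. Computing $\mathbb E[Q_jY]$ from (6) and from (9) gives $\beta_j^{OLS}=\beta_j$.

The residual of $Z_j^3$ on $\boldsymbol\Psi_G$ is a function of $\boldsymbol\Psi_G$, so it is orthogonal to $\boldsymbol\Psi_{G^c}$ as well. It is therefore also the residual on $\mathbf X_M$, which is $\mathbb E[Z_j^4]V_j$. Thus $V_j$ and $R_j$ are functions of $\boldsymbol\Psi_G$, which proves (7).

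For (B1), we split $X_k=X'+X''$ as SBY do, where $k\in M$, $X'$ is linear in $\boldsymbol\Psi_G$ and $X''$ is linear in $\boldsymbol\Psi_{G^c}$. Then $\mathbb E[X_k\tilde{\mathcal E}\mid\boldsymbol\Psi_G]=\mathbb E[X''\tilde{\mathcal E}]$ is constant, so it equals $\mathbb E[X_k\tilde{\mathcal E}]=0$. Multiply by $Z_j^2$ and take expectations. ∎

## B Theory for high-dimensional data

### B.1 Standard facts

We use three published results, none of which involves cubes or an estimated response.

**(L1)** *Oracle inequality* (Bühlmann and van de Geer, 2011, Theorem 6.1 and its proof). Let $\mathbf u=\mathbf A\boldsymbol\theta+\mathbf t$, where $\boldsymbol\theta$ has support $S$ and $\|\mathbf A^\top\mathbf t\|_\infty/n\le\mu/2$. Suppose that $|\mathbf A\mathbf b|_2\ge\phi\|\mathbf b_S\|_2$ whenever $\|\mathbf b_{S^c}\|_1\le3\|\mathbf b_S\|_1$. Then the Lasso satisfies
$$|\mathbf A(\hat{\boldsymbol\theta}-\boldsymbol\theta)|_2^2+\mu\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_1\le16\mu^2|S|/\phi^2.$$

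**(L2)** *Restricted eigenvalues* (Rudelson and Zhou, 2013, Theorem 1.6 of the arXiv version). Assume (C1) and $|S|\log p=o(n)$. With probability tending to one, the condition on $\mathbf A$ in (L1) holds for $\mathbf x$, and hence for $\mathbf x_{-j}$, with a fixed $\phi>0$.

**(L3)** *Nemirovski's inequality* (Bühlmann and van de Geer, 2011, Lemma 14.24). Centered i.i.d. vectors $\boldsymbol\xi_i\in\mathbb R^q$ satisfy
$$\mathbb E\Big\|\sum_{i=1}^n\boldsymbol\xi_i\Big\|_\infty\le\big(8n\log(2q)\,\mathbb E\|\boldsymbol\xi_1\|_\infty^2\big)^{1/2}.$$

In the setting of Theorem 2, the products $X_k\mathcal E$ and $X_kZ_j$ (the latter for $k\ne j$) are centered and uniformly sub-exponential. By Bernstein's inequality and a union bound, the noise condition in (L1) holds for the first two fits with probability tending to one. Also, $(s+s_j)\log p=o(n)$ by (C4), (C5) and (5). So (L1) and (L2) give the usual rates, from which SBY also start:
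$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_1=O_p(s\lambda),\qquad \|\hat{\boldsymbol\gamma}_j-\boldsymbol\gamma_j\|_1=O_p(s_j\lambda_j),\qquad |\hat{\mathbf z}_j-\mathbf z_j|_2^2=O_p(s_j\lambda_j^2).\tag{10}$$
Sub-Gaussian tails also give $\|\mathbf x\|_\infty^2=O_p(\log(np))$ and $\mathbb E\|\mathbf X\|_\infty^4=O(\log(p)^2)$.

### B.2 An inequality for Lasso residuals

The optimality conditions for a Lasso residual $\hat{\mathbf t}=\mathbf u-\mathbf A\hat{\boldsymbol\theta}$ read
$$\|\mathbf A^\top\hat{\mathbf t}\|_\infty/n\le\mu,\qquad \langle\mathbf A\hat{\boldsymbol\theta},\hat{\mathbf t}\rangle=\mu\|\hat{\boldsymbol\theta}\|_1.\tag{11}$$

**Lemma 2.** If $\mathbf u=\mathbf A\boldsymbol\theta+\mathbf t+\mathbf h$ and $\|\mathbf A^\top\mathbf t\|_\infty/n\le\mu$, then
$$|\hat{\mathbf t}-\mathbf t|_2^2\le|\mathbf h|_2^2+4\mu\|\boldsymbol\theta\|_1.$$

*Proof.* Put $\boldsymbol\Delta=\hat{\mathbf t}-\mathbf t=\mathbf h+\mathbf A\boldsymbol\theta-\mathbf A\hat{\boldsymbol\theta}$. By (11) and the hypothesis, $\langle\mathbf A\hat{\boldsymbol\theta},\boldsymbol\Delta\rangle\ge0$ and $\langle\mathbf A\boldsymbol\theta,\boldsymbol\Delta\rangle\le2\mu\|\boldsymbol\theta\|_1$. Hence
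$$|\boldsymbol\Delta|_2^2\le\langle\mathbf h,\boldsymbol\Delta\rangle+2\mu\|\boldsymbol\theta\|_1\le\tfrac12|\mathbf h|_2^2+\tfrac12|\boldsymbol\Delta|_2^2+2\mu\|\boldsymbol\theta\|_1.\qquad∎$$

The penalty does not have to dominate $\mathbf A^\top\mathbf h/n$. This is why $\tilde\lambda_j$ need not depend on $s_j$.

### B.3 Proof of Theorem 2

We drop the index $j$ from $Z$, $R$, $V$ and their sample versions. By (C1), $\Lambda_{\min}^2\le\mathbb E[Z^2]\le\Sigma_{jj}$, and
$$\Lambda_{\min}^2\|\tilde{\boldsymbol\gamma}_j\|_2^2\le\mathbb E\big[(\mathbf X_{-j}^\top\tilde{\boldsymbol\gamma}_j)^2\big]\le\mathbb E[Z^6]=O(1).$$
So the linear forms $Z$ and $\mathbf X_{-j}^\top\tilde{\boldsymbol\gamma}_j$ are uniformly sub-Gaussian, and $\mathbb E[Z^4]\ge\Lambda_{\min}^4$. Every fixed moment of $X_j$, $Z$, $R$ and $V$ is therefore bounded. By Chebyshev's inequality, their joint sample moments differ from the population moments by $o_p(1)$.

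*Step 1: the cube.* Let $\mathbf d=\hat{\mathbf z}-\mathbf z$. Since $\|\mathbf d\|_\infty\le\|\mathbf x\|_\infty\|\hat{\boldsymbol\gamma}_j-\boldsymbol\gamma_j\|_1$, (10) gives
$$|\mathbf d|_6^6\le\|\mathbf d\|_\infty^4\,|\mathbf d|_2^2=O_p\big(s_j^5\log(np)^2\log(p)^3/n^3\big)=o_p(1).$$
For $p\ge\sqrt n$ the last equality is (C4), and otherwise it follows from $s_j<\sqrt n$. Factoring the difference of cubes and using Hölder's inequality,
$$|\hat{\mathbf z}^3-\mathbf z^3|_2\le|\mathbf d|_6\big(|\hat{\mathbf z}|_6+|\mathbf z|_6\big)^2=o_p(1).$$

*Step 2: the weights.* The vector $R\mathbf X_{-j}$ is centered, and $\mathbb E[R^2\|\mathbf X\|_\infty^2]=O(\log p)$ by Cauchy–Schwarz. By (L3) and (5),
$$\|\mathbf x_{-j}^\top\mathbf r\|_\infty/n=O_p(\log(p)/\sqrt n)=o_p(\tilde\lambda_j).$$
With probability tending to one, Lemma 2 thus applies to $\hat{\mathbf z}^3=\mathbf x_{-j}\tilde{\boldsymbol\gamma}_j+\mathbf r+(\hat{\mathbf z}^3-\mathbf z^3)$. Together with Step 1 and (C6), it gives
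$$|\hat{\mathbf r}-\mathbf r|_2^2\le|\hat{\mathbf z}^3-\mathbf z^3|_2^2+4\tilde\lambda_j\sqrt{\tilde s_j}\,\|\tilde{\boldsymbol\gamma}_j\|_2=o_p(1).$$
By Cauchy–Schwarz and (3), $\langle\hat{\mathbf r},\mathbf x_j\rangle=\mathbb E[Z^4]+o_p(1)$ and $\langle\hat{\mathbf z},\mathbf x_j\rangle=\mathbb E[Z^2]+o_p(1)$. Both expectations are bounded away from zero, so
$$|\hat{\mathbf v}-\mathbf v|_2=o_p(1),\qquad |\hat{\mathbf v}|_2^2=\mathbb E[V^2]+o_p(1).\tag{12}$$

*Step 3: the limit.* By definition, $\hat\beta_j^{HOLS}-\hat\beta_j^{OLS}=\langle\hat{\mathbf v},\hat{\mathbf w}_j\rangle$ and $\langle\hat{\mathbf v},\mathbf x_j\rangle=0$. As in SBY, we decompose
$$\sqrt n\big(\hat\beta_j^{HOLS}-\hat\beta_j^{OLS}\big)=\sqrt n\langle\mathbf v,\boldsymbol\epsilon\rangle+\sqrt n\langle\hat{\mathbf v}-\mathbf v,\boldsymbol\epsilon\rangle+\sqrt n\big\langle\hat{\mathbf v},\mathbf x_{-j}(\boldsymbol\beta_{-j}-\hat{\boldsymbol\beta}_{-j})\big\rangle.$$

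Applying (11) to both nodewise fits gives $\|\mathbf x_{-j}^\top\hat{\mathbf v}\|_\infty/n=O_p(\tilde\lambda_j+\lambda_j)=O_p(\tilde\lambda_j)$. By (10) and (C5), the third term is $O_p(\sqrt n\,s\lambda\tilde\lambda_j)=o_p(1)$.

The vector $\hat{\mathbf v}-\mathbf v$ depends only on $\mathbf x$, which is independent of $\boldsymbol\epsilon$. By Chebyshev's inequality given $\mathbf x$, the second term exceeds any $\tau>0$ in absolute value with probability at most
$$\mathbb E\big[\min\{1,\ \sigma^2|\hat{\mathbf v}-\mathbf v|_2^2/\tau^2\}\big].$$
This tends to zero by (12) and bounded convergence.

Finally, $V\mathcal E$ is centered, its fourth moment is bounded, and its variance $\sigma^2\mathbb E[V^2]$ is bounded away from zero. By Lyapunov's theorem, the first term divided by $\sigma\,\mathbb E[V^2]^{1/2}$ converges in distribution to $\mathcal N(0,1)$. By (12) and Slutsky's theorem, we may replace this divisor by $\hat\sigma|\hat{\mathbf v}|_2$. ∎
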